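\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\III}{\mathcal{I}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}
\newcommand{\problem}[2]{\begin{center}\fbox{\parbox{5.7in}{{\centering\scshape #1\par}\smallskip #2}}\end{center}}

\title{Balancing influence in a target audience:\\ the exact trade-off between seeds and approximation\\ under the randomized Satisfiability Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social platform can counter one-sided exposure by seeding additional viewpoints. Becker, Cor\`o, D'Angelo and Gilbert formalized this as the $\mu$-$\nu$-\textsc{Balance} problem: given $\mu$ campaigns, place $k$ seeds to maximize the expected number of users reached by no campaign or by at least $\nu$. For heterogeneous campaigns and $\nu\ge3$, they left a wide gap between algorithms and hardness.

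We study the problem when the users to be counted form a target audience of size $n$ and seeds may be placed anywhere in the network. We ask for which $x,y\ge0$ a polynomial-time algorithm with $kn^x$ seeds can obtain, up to factors polylogarithmic in the network size, an $n^{-y}$ fraction of the optimum for $k$ seeds. Assuming the randomized Satisfiability Hypothesis, we give the exact answer for all constants $\mu\ge\nu\ge3$. With $r=\nu-1$ and $\kappa_s=\sum_{i=0}^s r/(r-i)$, it is possible if and only if
\[
 (x+y)\,\kappa_s/s+x\,\kappa_{s-1}\ge1\qquad\text{for all }s=1,\dots,r-1 .
\]
Without extra seeds, the optimal exponent is therefore $\max_s s/\kappa_s$, which equals $\frac13,\frac25,\frac6{13},\frac{24}{47}$ for $\nu=3,4,5,6$. The algorithm is unconditional and applies to the original problem, where the audience is the whole network. The lower bound uses networks much larger than their audience. It rests on an agreement test built from bivariate polynomials in monomial ideals.
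\end{abstract}

\section{Introduction}

Users of a social network often hear only one side of a debate. A platform that wants to change this can show the other viewpoints to a few users and let them spread. Garimella et al.~\cite{GGPT} turned this idea into an optimization problem in the independent cascade model of Kempe et al.~\cite{KKT}, and gave constant-factor approximations for two campaigns.

Becker et al.~\cite{BCDG} considered $\mu$ campaigns. In their problem a user is balanced if she is reached by none or by at least $\nu$ of them. A constant factor remains possible when the campaigns spread in a fully correlated way. When they spread heterogeneously and $\nu\ge3$, the problem is as hard as \textsc{Densest-$k$-Subgraph}. Their algorithm has ratio $\Omega(n^{-(\nu-2)/2})$ on $n$ nodes, which is trivial for $\nu\ge4$, and they single out this case as the main open problem.

Two questions arise. What is the true cost of asking for $\nu$ viewpoints? And how much of it can be recovered with more seeds?

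\subparagraph*{Our Contribution.}
We answer both questions in terms of the size $n$ of the \emph{audience} $T\subseteq V$, the set of users whose balance is counted. The problem of~\cite{BCDG} is the case $T=V$. Fix constants $\mu\ge\nu\ge3$, and let $\OPT$ be the optimum for $k$ seeds in the heterogeneous setting. Call a pair $x,y\ge0$ \emph{achievable} if, for some constant $c$, a randomized polynomial-time algorithm finds with probability at least $2/3$ a solution with at most $kn^x$ seeds and value $\Omega(\OPT/(n^y\log^c|V|))$. Throughout the paper,
\[
 r:=\nu-1,\qquad \kappa_s:=\sum_{i=0}^{s}\frac{r}{r-i},\qquad
 f_s(x,y):=\frac{x+y}{s}\,\kappa_s+x\,\kappa_{s-1}\quad(1\le s\le r-1).
\]

\begin{theorem}\label{thm:alg}
If $f_s(x,y)\ge1$ for all $s\in[r-1]$, then $(x,y)$ is achievable.
\end{theorem}

\begin{theorem}\label{thm:hard}
Assume the randomized Satisfiability Hypothesis. If $f_s(x,y)<1$ for some $s\in[r-1]$, then $(x,y)$ is not achievable. This holds even if all probabilities are $0$ or $1$ and the audience is the set of initially unbalanced users.
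\end{theorem}

Under the hypothesis, the achievable pairs thus form an explicit convex polygonal region. Its corner with $x=0$ gives the approximation exponent $\theta_\nu=\max_s s/\kappa_s$. Its corner with $y=0$ gives the extra budget that removes the polynomial loss, namely $x=(\nu-2)/(3\nu-5)$.

\begin{center}
\begin{tabular}{l|cccccc}
$\nu$ & 3&4&5&6&7&8\\\hline
exponent of~\cite{BCDG} (for $T=V$) & $1/2$&$1$&$3/2$&$2$&$5/2$&$3$\\
exponent $\theta_\nu$ & $1/3$&$2/5$&$6/13$&$24/47$&$20/37$&$180/319$\\
seed exponent for $y=0$ & $1/4$&$2/7$&$3/10$&$4/13$&$5/16$&$6/19$
\end{tabular}
\end{center}
Since $\kappa_s/s=1+\frac1s+\frac1s\sum_{i\le s}\frac{i}{r-i}$, the best $s$ is about $\sqrt{2r}$, and $\theta_\nu=1-(\sqrt2+o(1))/\sqrt\nu$.

The lower bound has a tight polynomial exponent although it rests on a worst-case assumption, with no conjecture about planted instances. Its scope has one limit. The hard networks have up to $2^{n^{\gamma}}$ nodes for a small constant $\gamma>0$. So for $T=V$, Theorem~\ref{thm:alg} improves on~\cite{BCDG} for every $\nu\ge3$, but Theorem~\ref{thm:hard} does not show that it is optimal in that special case.

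\subparagraph*{Related work.}
The combinatorial core of the problem is to cover elements in several layers at once. Cygan et al.~\cite{CGL} approximate the cost of covering $N$ elements in $r$ layers within $\tilde O(N^{1-1/r})$. They point out that their hardness results do not depend on the number of layers. Our proofs determine the trade-off for unit costs in terms of the size of the universe. Related algorithms are known for \textsc{Densest-$k$-Subgraph}~\cite{BCCFV} and \textsc{Min-$k$-Union}~\cite{CDM}, and are believed to be tight because of average-case conjectures. Chlamt\'a\v{c} et al.~\cite{CMV} obtain cube-root ratios for \textsc{Red-Blue Set Cover} and for minimum satisfying assignments of depth-four monotone circuits. The latter result is closely related to the limit $1/3$ of our seed exponent. Our algorithm combines guessing a set and recursing, as in~\cite{CGL}, with a partition into parts of low degree, as in~\cite{CMV}.

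On the hardness side, Becker et al.\ build on Manurangsi's almost-polynomial bound~\cite{Man} and on a cryptographic assumption. Neither gives a tight exponent. The closest work to our reduction is by Dinur and Manurangsi~\cite{DM}, who prove nearly linear hardness for 2-CSPs in the number of variables, over large alphabets. We borrow from them the use of random subsets of a formula, which goes back to birthday repetition~\cite{AIM}, and the idea of deducing agreement from many walks. We also use dependent random choice~\cite{FS}, sampling of tests~\cite{Zuc}, and an argument in the spirit of fractional kernels~\cite{AH}. Our polynomial code is modeled on exact-repair regenerating codes~\cite{RSK}. The new parts are a code whose dimensions match the algorithm's recursion exactly, and a soundness analysis that loses nothing in the exponent.

\section{Preliminaries}\label{sec:prelim}

\subsection{Independent Cascade model}
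Let $G=(V,E)$ be a directed graph with probabilities $p:E\to[0,1]$. An \emph{outcome} keeps every arc $e$ independently with probability $p(e)$. A node is \emph{reached} from a seed set if a path of kept arcs leads to it from a seed~\cite{KKT}. In the heterogeneous setting, campaign $i\in[\mu]$ has its own probabilities $p_i$ and its own independent outcome.

\subsection{The $\mu$-$\nu$-\textsc{Balance} problem with an audience}

\problem{$\mu$-$\nu$-Balance}{
Input: Graph $G=(V,E)$, probabilities $(p_i)_{i\in[\mu]}$, initial seeds $\III=(I_i)_{i\in[\mu]}$, audience $T\subseteq V$ of size $n\ge2$, and budget $k\ge\nu$.

Find: $\SSS=(S_i)_{i\in[\mu]}$ with $\sum_i|S_i|\le k$ maximizing $\Phi(\SSS)$, the expected number of nodes of $T$ reached from $\III\cup\SSS$ by no campaign or by at least $\nu$ campaigns.}

\subparagraph*{Layered Cover.}
In $r$-\textsc{Layered-Cover} we are given a set $P$ of elements and $r$ families of subsets of $P$, called \emph{layers}. A choice of sets \emph{covers} an element if, in every layer, some chosen set contains it. The following lemma uses reverse reachable sets~\cite{BBCL} and is proved in Appendix~\ref{app:prelim}.

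\begin{lemma}\label{lem:sample}
Let $k'\ge k$ and $\alpha\ge1$. Suppose that, on instances with $O(n\log|V|)$ elements and $|V|$ sets per layer, we can find in polynomial time $\lfloor k'/r\rfloor$ sets per layer that cover a $1/\alpha$ fraction of the optimum for $k$ sets per layer. Then, with probability at least $2/3$, we can find in polynomial time at most $k'$ seeds of value $\Omega(\OPT/\alpha)$.
\end{lemma}

\subparagraph*{The Hypothesis.}
The \emph{randomized Satisfiability Hypothesis} (rSH) states that, for every $\epsilon>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas of size $m$ in time $2^{O(m^{1-\epsilon})}$. The deterministic version is due to Stearns and Hunt~\cite{SH}. It is consistent with the recent refutations of the Exponential Time Hypothesis; see~\cite{MIT} for this and for equivalent forms.

We use Dinur's PCP theorem~\cite{Din}, combined with the standard degree reduction~\cite{PY}, in the following form. There is a constant $\epsilon_0>0$ and a polynomial-time map from 3-CNF formulas of size $m$ to 3-CNF formulas $\varphi$ of size $m\log^{O(1)}m$, in which each variable occurs $O(1)$ times, with two properties. If the input is satisfiable, so is $\varphi$. Otherwise every assignment violates an $\epsilon_0$ fraction of the clauses of $\varphi$. In the latter case we call $\varphi$ a \emph{no-instance}.

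We also use the Chernoff bound $\Pr[X\ge z]\le2^{-z}$ for a sum $X$ of independent indicators and $z\ge6\,\mathrm E[X]$.

\section{Hardness of Approximation for the Heterogeneous Case}\label{sec:hard}

The useful seeds in our reduction are partial assignments to $\varphi$, and every member of the audience is a random consistency test. A cheating solution can make all of its partial assignments agree on a few small regions, which we call anchors. This helps only on tests that involve those regions. We design the test so that cheating with any number $d\le s$ of anchors is equally profitable, and we show that nothing else does better. The lemmas of this section are proved in Appendix~\ref{app:hard}.

\subparagraph*{Parameters.}
Let $(x,y)$ be as in Theorem~\ref{thm:hard}. Choose rationals $x'>x$ and $y'>y$ with $\min_s f_s(x',y')<1$, and let $s$ attain this minimum. For a large integer $D$, put $\lambda:=Dx'$ and $\beta:=D(x'+y')/s$. Define
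\[
 c_i:=\frac{\beta+\lambda}{r-i}\ \ (1\le i<s),\qquad c_s:=\lambda+\frac{\beta}{r-s},\qquad
 t_d:=\sum_{i=d+1}^s c_i,\qquad \delta_d:=\sum_{i=d}^{s-1}t_i,
\]
and $\sigma:=s\beta+\delta_0-\lambda$. We take $D$ so that all these numbers are integers. Note that $c_1\le\dots\le c_s$ and $t_0\ge\dots\ge t_{s-1}\ge\lambda$.

\begin{lemma}\label{lem:num}
The following statements hold.
\begin{enumerate}
\item[(1)] $(s+1)\beta+\delta_0=Df_s(x',y')<D$.
\item[(2)] $d\beta+\delta_0-\delta_d+(r-d)(t_d-\lambda)=\sigma$ for $0\le d<s$.
\item[(3)] If $s\ge2$, then $r\ge3s-2$, $(s-1)\lambda\le\beta$, and $t_0\le(r-s+1)c_1$.
\item[(4)] If $s\ge3$, then $(s-1)\lambda\le\frac{r-2s}{r-s}\beta$. If $s=2$, then $\lambda\le\frac{r-4}{r-2}\beta+\frac{2\beta}{r(r-2)}\le\frac{r-4}{r-2}\beta+c_1$.
\end{enumerate}
\end{lemma}

Let $q$ be the least prime such that $\varphi$ has at most $\lfloor q/2\rfloor^3$ variables, and let $\F:=\F_q$. We may assume that $q$ is large compared with all the constants above, and that $\varphi$ has $\Theta(q^3)$ clauses.

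\subparagraph*{The Code.}
We use $r$ lines in $\F^2$, given by $\ell_j=Y-\alpha_jX-\gamma_j$ for $j\in[r]$. For $O\subseteq[r]$ let $\ell_O:=\prod_{j\in O}\ell_j$. For a vector $e$ of polynomials in $X,Y$, let $e|_j$ be its restriction to line $j$.

\begin{lemma}\label{lem:code}
In time polynomial in $q$ one can find lines, and spaces $\EEE_d\subseteq\F[X,Y]^{c_1}$ of dimension $\delta_d$ for $0\le d\le s$, with the following properties.
\begin{enumerate}
\item[(1)] If $|O|=d<s$, then $\ell_O\EEE_d\subseteq\EEE_0$, and $(\ell_O\EEE_d)|_j$ has dimension $t_d$ for every $j\notin O$.
\item[(2)] If $|A|=d<s$, then the map $(e,(w_j)_{j\notin A})\mapsto((e+\ell_Aw_j)|_j)_{j\notin A}$, with $e\in\EEE_0$ and $w_j\in\EEE_d$, has rank $\delta_0-\delta_d+(r-d)t_d$.
\item[(3)] Let $|A|=s$ and $B\subseteq[r]\setminus A$ with $|B|\ge s$. For each $l\in A$, partition $B$ into \emph{cells of color $l$}, and write $[j]_l$ for the cell containing $j$. Cells of different colors count as different. Suppose that the members of $B$ can be matched to distinct cells containing them. Then the map
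\[\textstyle
 (e,w)\mapsto\big((e+\sum_{l\in A}\ell_{A\setminus\{l\}}\,w_{[j]_l})|_j\big)_{j\in B},
\]
with $e\in\EEE_0$ and one $w_K\in\EEE_{s-1}$ per cell $K$, has rank at least $\delta_0+(|B|-s)t_{s-1}$.
\item[(4)] If $s=2$ and $j,l,l'$ are distinct, then $(\ell_l\EEE_1+\ell_{l'}\EEE_1)|_j=\EEE_0|_j$.
\end{enumerate}
\end{lemma}

Property (2) is the repair property. It ensures that a cheater gains nothing by spending many seeds on an anchor.

\subparagraph*{The Labels.}
Identify the variables of $\varphi$ with distinct points of $H^3$, where $H\subseteq\F$ has size $\lfloor q/2\rfloor$. A nonzero value stands for \emph{true}. Put
\[
 L:=(r+1)\beta+\lambda+2,\qquad \eta:=1/(100Lr^2).
\]
An \emph{index} is a member of $[r]\times[q^\beta]$. For each index $i$, let $R_i$ contain every element of $\F$ independently with probability $q^{-\eta}$. Let $U_i\subseteq\F^3$ be the set of points with some coordinate in $R_i$. For a set $W$ of indices, let $R_W:=\bigcap_{i\in W}R_i$ and $U_W:=\bigcap_{i\in W}U_i$.

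A \emph{label} consists of an index $i$ and a function $a:U_i\to\F$ such that
\begin{itemize}
\item $a$ has degree less than $q/2$ on every axis-parallel line contained in $U_i$, and
\item $a$ satisfies every clause whose variables all lie in $U_i$.
\end{itemize}

\subparagraph*{The Test.}
Choose $i_j\in\{j\}\times[q^\beta]$ uniformly and independently for each \emph{position} $j\in[r]$. For $O\subsetneq[r]$, let $U^O:=\bigcap_{j\notin O}U_{i_j}$. This set grows with $O$. For each $O$ with $|O|<s$, choose independently a uniformly random function $h_O:\F^{U^O}\to\EEE_{|O|}$. For a label $a$ of index $i_j$, define
\[
 y_j(a):=\Big(\sum_{O\not\ni j,\ |O|<s}\ell_O\cdot h_O(a|_{U^O})\Big)\Big|_j .
\]
The test \emph{accepts} $a$ at position $j$ if $y_j(a)=0$. A set of labels \emph{passes} the test if it contains an accepted label for every position.

Suppose that $\varphi$ is satisfiable. Extend a satisfying assignment to a polynomial $g$ on $\F^3$ of degree less than $|H|$ in each variable, and take the $rq^\beta$ labels $g|_{U_i}$. For these labels $y_j=e|_j$, where $e=\sum_O\ell_Oh_O(g|_{U^O})$, because the terms with $j\in O$ vanish on line $j$. The vector $e$ is uniform in $\EEE_0$. Hence these labels pass with probability at least $q^{-\delta_0}$. The main technical result is the converse bound.

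\begin{lemma}\label{lem:sound}
There is a constant $C\ge0$, depending only on $r$, such that the following holds with probability $1-o(1)$ over the sets $R_i$. If $\varphi$ is a no-instance, then every set of at most $M:=rq^{\beta+\lambda}$ labels passes the test with probability at most $q^{C-\sigma}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that $(x,y)$ is achievable with polylogarithmic exponent $c$. Choose $D$ so that $D(y'-y)>C+3c+6$.

Let the audience $T$ consist of $n:=q^{(s+1)\beta+\delta_0}$ independent tests. By Lemma~\ref{lem:num}(1), $n\le q^D$. Add one node for every label. If a test accepts a label at position $j$, add an arc from the label to the test with $p_j=1$. All other probabilities are $0$. Let $I_\nu=T$, let the other initial sets be empty, and let $k:=rq^\beta$. A test that is not itself seeded is balanced if and only if campaigns $1,\dots,r$ all reach it.

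With probability $1-o(1)$, every $R_i$ has size at most $2q^{1-\eta}$. The instance is then built in time $2^{O(q^{3-\eta}\log q)}\le2^{m^{1-\eta/4}}$, and $\log|V|\le q^3$. Otherwise we abort.

If $\varphi$ is satisfiable, then $\OPT\ge q^{(s+1)\beta}/2$ with probability $1-o(1)$. Since $(s+1)\beta=\beta+\lambda+Dy'$, the algorithm finds at most $kn^x\le M$ seeds of value at least
\[
 q^{\beta+\lambda+D(y'-y)-3c-1}>q^{\beta+\lambda+C+5}.
\]

If $\varphi$ is a no-instance, a fixed set of at most $M$ labels passes at most $nq^{C-\sigma}=q^{\beta+\lambda+C}$ tests in expectation. There are at most $2^{q^{\beta+\lambda+4}}$ such sets. By the Chernoff bound, with probability $1-o(1)$ none of them passes $q^{\beta+\lambda+C+5}/2$ tests. Tests have no outgoing arcs, so seeds placed on tests add at most $M$ to the value. Thus every solution with at most $M$ seeds has value less than $q^{\beta+\lambda+C+5}$.

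The instance is deterministic, so we can evaluate solutions exactly. A constant number of runs of the algorithm therefore decides satisfiability with bounded error in time $2^{O(m^{1-\eta/4})}$. This contradicts rSH.
\end{proof}

\section{Approximation Algorithm for the Heterogeneous Case}\label{sec:alg}

By Lemma~\ref{lem:sample} it suffices to treat $r$-\textsc{Layered-Cover} with $b:=\lfloor kn^x/r\rfloor\ge1$ sets per layer. Fix a target efficiency $\rho\ge1$. A \emph{batch of width} $b'\in[b]$ is a choice of at most $b'$ sets per layer that covers at least $\rho b'$ elements.

\subparagraph*{Covering or Splitting.}

\begin{lemma}\label{lem:split}
Consider an instance with $h\ge1$ layers and elements $P\ne\emptyset$, and let
\[
 \Delta:=2\rho\max\big\{1,(|P|/(\rho b))^{(h-1)/h}\big\}.
\]
In polynomial time we can find a batch, or partition $P$ into at most $h(1+\log_2|P|)$ parts such that every part has a \emph{sparse layer}, whose sets each contain fewer than $\Delta$ elements of the part.
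\end{lemma}
\begin{proof}
Start with $P':=P$. In each layer separately, keep choosing sets that contain at least $\Delta$ elements of $P'$ not contained in earlier chosen sets of that layer. Let $g\le|P'|/\Delta$ be the largest number of sets chosen in a layer, and let $P''\subseteq P'$ be the covered elements.

Suppose that $|P''|<|P'|/2$. Split $P'\setminus P''$ into at most $h$ parts according to the first layer that misses the element. That layer is sparse for the part. Continue with $P':=P''$, and stop if this set is empty.

Suppose that $|P''|\ge|P'|/2$. If $g\le b$, the chosen sets form a batch, since $|P''|\ge g\Delta/2\ge\rho g$. If $g>b$, go through the layers and keep in each at most $b$ chosen sets that retain a $b/g$ fraction of the surviving elements of $P''$. The number of elements covered in the end is at least
\[
 \frac{|P'|}{2}\Big(\frac{b\Delta}{|P'|}\Big)^h\ge\frac{(b\Delta)^h}{2|P|^{h-1}}\ge\rho b .\qedhere
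\]
\end{proof}

\subparagraph*{Guessing and Recursing.}
The procedure \textsc{FindBatch} applies Lemma~\ref{lem:split}. If this yields a partition, the procedure tries every part and every set in the sparse layer of that part. It recurses on their intersection with that layer removed, and stops when no layer or no element is left. A batch found in a recursive call, together with the guessed sets, is a batch of the same width for the original instance. The depth is at most $r$, so the running time is polynomial.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Write $\lesssim$ for inequalities up to factors polylogarithmic in $|V|$, and let $k=n^{z}$. Let $N$ be the optimum for $k$ sets per layer; we try all its possible values. Put $\rho:=N/(kn^{x+y}\Lambda)$, where $\Lambda$ is a sufficiently large polylogarithmic factor. Then $\rho b\gtrsim N/n^y$. If $\rho<1$, it is enough to cover $\min\{b,N\}$ elements one at a time. So let $\rho\ge1$.

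We claim that \textsc{FindBatch} succeeds whenever the optimal solution covers at least $N/2$ of the elements given to it. Suppose that it fails. In every call, follow the part with the most optimally covered elements, and then the optimal set of its sparse layer that contains the most of them. This gives element sets $P_0,\dots,P_r$ with
\[
 |P_d|\gtrsim N/k^d=\Lambda\rho\,n^{x+y-(d-1)z}.
\]
On the other hand, Lemma~\ref{lem:split} gives $|P_d|\lesssim\rho\,n^{u_d}$, where $u_0=1$ and $u_{d+1}=\frac{r-d-1}{r-d}\max\{0,u_d-z-x\}$. The hidden factors in these two bounds do not depend on $\Lambda$. By induction,
\[
 u_{d+1}=\frac{r-d-1}{r}\max\{0,\,1-(z+x)\kappa_d\}.
\]
We obtain a contradiction once $x+y-sz\ge u_{s+1}$ for some $0\le s\le r-1$.

Take $s:=\min\{r-1,\lfloor(x+y)/z\rfloor\}$, so that $x+y-sz\ge0$. If $s=r-1$ we are done, because $u_r=0$. Otherwise we need
\[
 \psi(z):=\frac{r}{r-s-1}(x+y-sz)+(z+x)\kappa_s\ge1 .
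\]
The function $\psi$ is affine, and $z\ge\frac{x+y}{s+1}$. We have $\psi(\frac{x+y}{s+1})=f_{s+1}(x,y)\ge1$. If $s=0$, then $\psi$ is increasing. If $s\ge1$, then $z\le\frac{x+y}{s}$ and $\psi(\frac{x+y}s)\ge f_s(x,y)\ge1$. This proves the claim.

Now repeatedly find a batch and delete the elements that it covers. Stop when the widths sum to at least $b$ or $N/2$ elements have been deleted. The last batch uses at most $b$ sets per layer, and so does the union of the earlier ones. The better of the two covers at least $\min\{\rho b,N/2\}/2\gtrsim N/n^y$ elements.
\end{proof}

\section{Conclusion and Future Works}

Under rSH, we determined for every $\nu\ge3$ the exact trade-off between extra seeds and approximation for heterogeneous campaigns, measured by the size of the audience.

Two questions remain. The first is the exact exponent for $T=V$. There the number of possible seeds is linear in $n$, and log-density methods~\cite{BCCFV} may beat $\theta_\nu$. The second is whether Theorem~\ref{thm:hard} holds for networks whose size is polynomial in $n$, with a degree that depends on $(x,y)$.

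\appendix
\section{Deferred Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\SSS_0$ seed $\nu$ campaigns in each of $\min\{n,\lfloor k'/\nu\rfloor\}$ nodes of $T$. If these are all of $T$, then $\SSS_0$ is optimal. So assume $\Phi(\SSS_0)\ge\lfloor k'/\nu\rfloor\ge1$.

Let $\Psi(\SSS)\le\Phi(\SSS)$ be the expected number of nodes of $T$ that are reached by some campaign from $\III$ and by at least $\nu$ campaigns from $\III\cup\SSS$. For an optimal $\SSS^*$ we have $\OPT\le\Phi(\emptyset)+\Psi(\SSS^*)$.

For every $v\in T$, independently draw $J:=\lceil100\log_2(\mu|V|+1)\rceil$ outcomes of all campaigns. A \emph{sample} is a node $v$ with one of its outcomes. Let $X(\SSS)$ count the samples in which the event defining $\Psi$ holds, so that $\mathrm E[X(\SSS)]=J\Psi(\SSS)$. There are at most $2^{Jk'/100}$ solutions with at most $k'$ seeds. By Chernoff bounds, with probability at least $0.9$ all of them satisfy $X(\SSS)/J\le6\Psi(\SSS)+k'$, and moreover $\Psi(\SSS^*)\le1+2X(\SSS^*)/J$.

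For each campaign $i_0$ and each set of $r$ other campaigns, form a layered instance. Its elements are the samples in which $i_0$ reaches $v$ from $I_{i_0}$. The layer of campaign $i$ has one set per $u\in V$, consisting of the samples in which $i$ reaches $v$ from $I_i\cup\{u\}$. There are $O(1)$ such instances, and one of them has optimum $\Omega(X(\SSS^*))$. So we find $\SSS_1$ with at most $k'$ seeds and $X(\SSS_1)=\Omega(X(\SSS^*)/\alpha)$. It follows that
\[
 \OPT=O(\alpha)\cdot\max\{\Phi(\emptyset),\Phi(\SSS_0),\Phi(\SSS_1)\}.
\]
Estimate these three values within an additive $1/4$ by $O(n^2)$ simulations, and return the best solution.
\end{proof}

\section{Deferred Proofs for Section~\ref{sec:hard}}\label{app:hard}

\subsection{The Parameters and the Code}

\begin{proof}[Proof of Lemma~\ref{lem:num}]
For (1), use $\delta_0=\sum_i ic_i$ and $\frac r{r-i}=1+\frac i{r-i}$ to get $(s+1)\beta+\delta_0=\beta\kappa_s+\lambda\kappa_{s-1}$. Statement (2) for $d=s-1$ follows from $\delta_{s-1}=t_{s-1}=c_s$. Passing from $d$ to $d-1$ changes its left side by $(r-d)c_d-\beta-\lambda=0$.

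Let $s\ge2$. The inequality $f_s(x',y')\le f_{s-1}(x',y')$ reads $\beta\kappa_s+\lambda\kappa_{s-1}\le\frac{s\beta}{s-1}\kappa_{s-1}+\lambda\kappa_{s-2}$. It rearranges to
\begin{equation}\label{eq:bind}
 0\le\frac{(s-1)\lambda}{\beta}\le1-\frac{r-s+1}{r-s}\sum_{i=0}^{s-2}\frac{s-i}{r-i}.
\end{equation}
Hence $(s-1)\lambda\le\beta$. Also $r>\sum_{i\le s-2}(s-i)$, that is, $r\ge s(s+1)/2$. This gives $r\ge3s-2$ except for $(r,s)=(3,2)$ and $(6,3)$, and both of these violate~\eqref{eq:bind}.

For $s=2$, the first bound in (4) is~\eqref{eq:bind}, and the second follows from $\frac2{r(r-2)}\le\frac1{r-1}$ for $r\ge4$. For $s\ge3$, the sum in~\eqref{eq:bind} is at least $(2s-1)/r$, and $(2s-1)(r-s+1)\ge sr$. This proves (4).

It remains to show $t_0+(s-2)c_1\le(r-1)c_1=\beta+\lambda$. For $s=2$ this is equivalent to $\lambda\le(r-2-\frac{r-1}{r-2})\beta$. That follows from $\lambda\le\beta/4$ if $r=4$, and from $\lambda\le\beta$ if $r\ge5$. For $s\ge3$, statement (4) is equivalent to $c_s\le(\beta+\lambda)/s$. With $r\ge3s-2$ we get
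\[
 \frac{t_0+(s-2)c_1}{\beta+\lambda}\le\frac{s-1}{2s-1}+\Big(\frac1s+\frac{s-2}{3s-3}\Big)\le\frac12+\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Take $c_1$ bins. For each $1\le i<s$, take $c_{i+1}-c_i$ items of size $s-i$. If $s\ge2$, the items can be packed so that every bin has load at most $r-2s+1$. Indeed, there are $c_{s-1}-c_1\le c_1$ items of size at least $2$, each of size at most $s-1\le r-2s+1$, and we put them in different bins. The items of size $1$ then fit, because the total size is $t_0-sc_1\le(r-2s+1)c_1$ by Lemma~\ref{lem:num}(3).

Consider a bin with items of sizes $g_1,g_2,\dots$ and load $u$. Associate with it the ideal generated by the monomials $X^vY^{u-v}$ with $v\in\{0,g_1,g_1+g_2,\dots,u\}$. Let $\EEE_d$ consist of the vectors whose component for each bin lies in its ideal and has degree at most $u+s-1-d$. Then $\EEE_s=0$. If $s\ge2$, all degrees are at most $r-s$.

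The ideal of a bin contains $(s-d)+\sum_i\min\{g_i,s-d\}$ monomials of degree exactly $u+s-1-d$. Sum this over the bins. The sum is $0$ for $d=s$. When $d$ decreases from $i$ to $i-1$, it grows by $c_1$ plus the number of items of size at least $s-i+1$, that is, by $c_i$. So the sum equals $t_d$, and $\dim\EEE_d=\delta_d$.

Choose lines that avoid the origin, with no two parallel and no three concurrent. Each ideal contains $X^u$ and $Y^u$, and $\ell_j$ has a nonzero constant term, so $\ell_j$ is invertible modulo the ideal. Therefore, whenever $d+|O|\le s$,
\begin{equation}\label{eq:div}
 \{e\in\EEE_d:\ e|_j=0\text{ for all }j\in O\}=\ell_O\,\EEE_{d+|O|}.
\end{equation}

(1) We have $(\ell_Ow)|_j=0$ if and only if $w|_j=0$. By~\eqref{eq:div}, the dimension is $\delta_d-\delta_{d+1}=t_d$.

(2) Let $(e,(w_j))$ be in the kernel. For $l\in A$, the vector $e$ vanishes at the $r-d>r-s$ points where line $l$ meets the lines $j\notin A$. Hence $e|_l=0$, and so $e\in\ell_A\EEE_d$. Given such an $e$, each $w_j$ ranges over a coset of $\ell_j\EEE_{d+1}$. The kernel thus has dimension $\delta_d+(r-d)\delta_{d+1}$, while the domain has dimension $\delta_0+(r-d)\delta_d$.

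(3) We may assume that the matching uses every color. Otherwise some color is used twice, and we rematch one of its positions to a cell of an unused color. Let $l(j)$ be the color matched to $j$. The entries of the matrix of the map are polynomials in the coefficients of the lines. Specialize line $j$ to be line $l(j)$ for every $j\in B$. Component $j$ becomes $(e+\ell_{A\setminus\{l(j)\}}w_{[j]_{l(j)}})|_{l(j)}$, and different components involve different variables $w$. By~\eqref{eq:div}, one component of each color together give rank at least $\delta_0$. Every other component adds at least $t_{s-1}$ by (1). So a minor of the required order is a nonzero polynomial in the coefficients of the lines.

There are $O(1)$ such polynomials, of degree $O(1)$, and general position is also expressed by nonzero polynomials. As $q$ is large, some choice of lines makes all of them nonzero. We find it by exhaustive search.

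(4) For $s=2$, the space $\EEE_1$ is spanned by the generators, so $\EEE_0=\EEE_1+X\EEE_1+Y\EEE_1$. The forms $\ell_j,\ell_l,\ell_{l'}$ span the same space as $1,X,Y$, and $\ell_j|_j=0$.
\end{proof}

\subsection{Agreement Needs an Anchor}

Let $\omega:=\lceil q^{1/8}\rceil$. A set $W$ of indices \emph{sees} a clause if the first coordinates of all its variables lie in $R_W$. A \emph{slab} is a set $\{z\}\times\F^2$. Each slab meets $O(q^2)$ clauses.

\begin{lemma}\label{lem:random}
With probability $1-o(1)$, the sets $R_i$ have the following properties.
\begin{enumerate}
\item[(1)] For every $Z\subseteq\F$ with $|Z|\ge\sqrt q$ there is a set $F_Z$ of at most $q^2$ indices such that $R_Q\cap Z\neq\emptyset$ whenever $|Q|\le2Lr^2$ and $Q\cap F_Z=\emptyset$.
\item[(2)] Any $\omega$ disjoint nonempty sets of at most $r$ indices together see all but an $\epsilon_0/2$ fraction of the clauses.
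\end{enumerate}
\end{lemma}
\begin{proof}
(1) Fix $Z$ and $q$ disjoint nonempty sets $Q$ of size at most $2Lr^2$. All the sets $R_Q$ miss $Z$ with probability at most $\exp(-q^{3/2-1/50})$. There are $q^{O(q)}$ choices, so with high probability this never happens. Let $F_Z$ be the union of a maximal disjoint family of such sets $Q$ with $R_Q\cap Z=\emptyset$.

(2) Any $\epsilon_0/2$ fraction of the clauses contains $\Omega(q)$ clauses with pairwise disjoint sets of first coordinates. Fix these coordinate sets and the $\omega$ index sets; there are $q^{O(q)}$ choices. None of the clauses is seen with probability at most $\exp(-\Omega(\omega q^{1-1/50}))$.
\end{proof}

From now on we assume these properties. The next lemma concerns a nonempty set of at most $q^{L-1}$ \emph{states}. Every state has $q^6$ \emph{moves}. A move leads to a state and carries a set of indices, its \emph{petal}. The petals of the moves from one state are pairwise disjoint. Two states are \emph{linked} if, for every set $F$ of at most $q^2$ indices, there are walks of length at most $L$ from both to a common state whose petals all avoid $F$.

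\begin{lemma}\label{lem:walk}
Let \emph{conflict} be a reflexive symmetric relation on states. Suppose that, from every state, two independent uniform moves lead to conflicting states with probability at most $q^{-3}$. Then there are $\omega$ states that are pairwise linked and pairwise non-conflicting.
\end{lemma}
\begin{proof}
Run the random walk $v_0,\dots,v_L=w$ from any fixed state, and let $\Pi$ be its transition matrix. Put $g_i:=\Pi^{L-i}(v_i,w)$. Then $g_L=1$, and $g_0\ge q^{-L}$ with probability at least $1/2$. In that event $g_{i+1}\le qg_i$ for some $i$. So we can fix $i$ and a value of $v_i$ given which $g_{i+1}\le qg_i$ has probability at least $1/(2L)$.

Under this conditioning, let $\xi$ be the law of $v_{i+1}$ and $\pi$ the law of $w$. Put $\pi_v:=\Pi^{L-i-1}(v,\cdot)$ and $\mathrm{ov}(v,v'):=\sum_w\min\{\pi_v(w),\pi_{v'}(w)\}$. Draw $w$ from $\pi$. Then draw $4L\omega$ independent states, each equal to $v$ with probability $\xi(v)\pi_v(w)/\pi(w)$. Call a draw $v$ \emph{good} if $\pi_v(w)\le q\pi(w)$. The expected number of good draws is at least $2\omega$.

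Two given draws are good and equal to $v,v'$ with probability at most $q\,\xi(v)\xi(v')\,\mathrm{ov}(v,v')$. So the probability that they are good, and either conflict or have $\mathrm{ov}<q^{-3}$, is at most $2q^{-2}$. Delete one draw from each such pair. For some outcome, at least $\omega$ good draws remain.

A random walk of length at most $L$ uses a petal that meets $F$ with probability at most $L|F|/q^6\le Lq^{-4}$. Since $2Lq^{-4}<q^{-3}$, any two of the remaining states are linked.
\end{proof}

\begin{lemma}\label{lem:closure}
Let $\varphi$ be a no-instance and let $\LLL$ be a set of at most $M$ labels. One can assign to every $a\in\LLL$ sets of indices $\cl(a)\subseteq\cl^+(a)$ of size at most $q^{C'}$, where $C'$ depends only on $r$, such that the following hold.
\begin{enumerate}
\item[(1)] Let $P$ be a set of at most $r$ indices. If some labels of $\LLL$, with indices in $P$, all agree on $U_P$, then one index of $P$ lies in $\cl(a)$ for all these labels $a$.
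\item[(2)] Let $a,a'\in\LLL$ have index $i$, let $i'\in\cl(a)\cap\cl(a')$, and let $Q$ be a set of at most $r$ indices that misses $\cl^+(a)\cup\cl^+(a')$. If $a,a'$ agree on $U_{\{i,i'\}\cup Q}$, then they agree on $U_{\{i,i'\}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A state is a pair $v=(a_v,W_v)$, where $a_v\in\LLL$ and $W_v$ is a set of at most $r$ indices containing the index of $a_v$. There are at most $q^{L-1}$ states. A \emph{bundle} consists of a set $P$ of at most $r$ indices and some states $v$ with $W_v\subseteq P$, such that their labels agree on $U_P$ and $\bigcap_vW_v=\emptyset$.

We delete states one by one. We may delete $v$ if there is a set $F(v)$ of at most $q^7$ indices, disjoint from $W_v$, that meets $P$ for every bundle of remaining states containing $v$. We claim that all states get deleted. Suppose instead that the process gets stuck.

Take a remaining state $v$ and a set $F$ of at most $q^7-r$ indices disjoint from $W_v$. Start at $u:=v$. While there is an index $i\in W_u\cap W_v$, take a bundle of remaining states that contains $u$ and whose set $P$ avoids $F\cup(W_v\setminus W_u)$. Replace $u$ by a member of this bundle whose index set does not contain $i$. The set $W_u\cap W_v$ shrinks in each step, so we stop after at most $r$ steps. Let $Q$ be the union of the sets $P$ used, minus $W_v$. Then $|Q|\le r^2$, $Q\cap F=\emptyset$, $W_u\subseteq Q$, and $a_v,a_u$ agree on $U_{W_v\cup Q}$. Call this a move from $v$ to $u$ with petal $Q$. Taking for $F$ the union of the earlier petals, we obtain $q^6$ moves from $v$ with disjoint petals.

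Say that two states conflict if their index sets intersect. Distinct moves from one state never lead to conflicting states. By Lemma~\ref{lem:walk} there are $\omega$ pairwise linked states with disjoint index sets.

For two of them, $v$ and $v'$, let $Z$ be the set of $z\in R_{W_v\cup W_{v'}}$ such that $a_v,a_{v'}$ differ somewhere on the slab of $z$. Suppose that $|Z|\ge\sqrt q$. Take walks from $v$ and $v'$ to a common state that avoid $F_Z$, and let $Q$ be the union of their petals. Then $a_v,a_{v'}$ agree on $U_{W_v\cup W_{v'}\cup Q}$. This set contains the slab of some $z\in R_Q\cap Z$, a contradiction. So $|Z|<\sqrt q$.

Give every variable the value of any of the $\omega$ states $v$ for which $R_{W_v}$ contains its first coordinate, and an arbitrary value if there is none. The choice of state is irrelevant outside at most $\omega^2\sqrt q=o(q)$ slabs. Every seen clause that avoids these slabs is satisfied. By Lemma~\ref{lem:random}(2), at most an $\epsilon_0/2+o(1)$ fraction of the clauses is violated. This contradiction proves the claim. Considering the first deleted member, we see that every bundle contains a state $v$ with $F(v)\cap P\neq\emptyset$.

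Let $\cl_0(a)$ consist of the index of $a$. Obtain $\cl_{d+1}(a)$ from $\cl_d(a)$ by adding $F(a,W)$ for all states $(a,W)$ with $W\subseteq\cl_d(a)$. Put $\cl(a):=\cl_r(a)$. Its size is at most a power of $q$ that depends only on $r$.

For each label $a$ as in (1), the chain $P\cap\cl_d(a)$ has a $d<r$ with $P\cap\cl_d(a)=P\cap\cl_{d+1}(a)=:W_a$. Then $F(a,W_a)\cap P$ is both contained in $W_a$ and disjoint from it, so it is empty. Hence the states $(a,W_a)$ do not form a bundle, which means that $\bigcap_aW_a\ne\emptyset$.

(2) Fix $W=\{i,i'\}$. The states are now the distinct restrictions to $U_W$ of the labels of $\LLL$ with index $i$. Two distinct states $v,v'$ differ at a point of $U_W$. At most two of its three coordinates are needed for membership in $U_W$, so some axis-parallel line through it lies in $U_W$. The states differ on at least $q/2$ points of this line. Let $Z(v,v')$ be the set of values of the varying coordinate at these points. If $v,v'$ agree on $U_{W\cup Q}$, then $R_Q$ misses $Z(v,v')$. If also $|Q|\le2Lr^2$, it follows that
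\begin{equation}\label{eq:twin}
 Q\cap F_{Z(v,v')}\ne\emptyset .
\end{equation}

Again we delete states. We may delete $v$ if some set $F'(i,i',v)$ of at most $q^7$ indices meets every $Q$ with $|Q|\le r$ for which $v$ agrees on $U_{W\cup Q}$ with another remaining state. If the process gets stuck, every remaining state has $q^6$ such sets $Q$ that are pairwise disjoint, and we use them as the petals of its moves. By~\eqref{eq:twin}, at most $q^2$ moves from one state lead to the same state. Lemma~\ref{lem:walk}, with equality as conflict, gives two distinct linked states $v,v'$. Walks that avoid $F_{Z(v,v')}$ then contradict~\eqref{eq:twin}. So all states get deleted.

For $a$ of index $i$, obtain $\cl^+(a)$ from $\cl(a)$ by adding $F'(i,i',a|_{U_{\{i,i'\}}})$ for all $i'\in\cl(a)$. If the two restrictions in (2) were different, $Q$ would meet the set $F'$ of the one deleted first.
\end{proof}

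\subsection{Choosing the Anchors}

Fix $\LLL$ and the sets of Lemma~\ref{lem:closure}. A \emph{configuration} consists of a tuple $(i_1,\dots,i_r)$ as in the test and labels $a_j\in\LLL$ of index $i_j$. Put $N_j:=\{l\ne j:\ i_l\in\cl(a_j)\}$.

\begin{lemma}\label{lem:kernel}
For every configuration there is a partition $[r]=A\cup J$ such that $A\subseteq\bigcup_{j\in J}N_j$ and, for all distinct $j,j'\in J$, the labels $a_j,a_{j'}$ differ on $U^{A\cap N_j\cap N_{j'}}$.
\end{lemma}
\begin{proof}
Process the pair $([r],\emptyset)$ recursively as follows. Given $(K_0,O)$, partition $K_0$ according to the restrictions of the labels to $U^O$. For each class $K$ with $|K|\ge2$, Lemma~\ref{lem:closure}(1) gives a position $l\notin O$ with $i_l\in\cl(a_j)$ for all $j\in K$. Record $(K,l)$ and process $(K\setminus\{l\},O\cup\{l\})$. The recursion ends because $O$ grows. The recorded sets $K$ form a laminar family.

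For $\chi\in[0,1]^r$, write $\chi(K):=\sum_{j\in K}\chi_j$. Let $m_l(\chi)$ be the maximum of $\chi(K)$ over the recorded pairs $(K,l)$, or $0$ if there is none. Map each $\chi_l$ to the point of $[0,1]$ closest to $\chi_l+1-m_l(\chi)$. By Brouwer's theorem this map has a fixed point $\chi$. It satisfies
\[
 \chi_l<1\ \Rightarrow\ m_l(\chi)\ge1,\qquad\quad \chi_l>0\ \Rightarrow\ m_l(\chi)\le1 .
\]
Order $[r]$ so that every recorded set is an interval. Round all prefix sums of $\chi$ down and take consecutive differences. This gives the indicator vector of a set $J$ with $\lfloor\chi(K)\rfloor\le|K\cap J|\le\lceil\chi(K)\rceil$ for every interval $K$. Let $A:=[r]\setminus J$.

If $l\in A$, then $\chi_l<1$. So some recorded pair $(K,l)$ has $\chi(K)\ge1$, and $l\in N_j$ for some $j\in K\cap J$. If a recorded pair $(K,l)$ has $|K\cap J|\ge2$, then $\chi(K)>1$, so $\chi_l=0$ and $l\in A$.

Finally, follow two positions $j,j'\in J$ through the recursion. As long as they share a class, the position added to $O$ lies in $A\cap N_j\cap N_{j'}$, and neither of them is removed. So they are separated in a call with $O\subseteq A\cap N_j\cap N_{j'}$.
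\end{proof}

\subsection{Soundness of the Test}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
For a configuration and $B\subseteq[r]$, the vector $(y_j(a_j))_{j\in B}$ is a linear function of the values of the functions $h_O$. Let $\rk(B)$ be the rank of this function. All labels at positions in $B$ are accepted with probability $q^{-\rk(B)}$.

Let $|O|<s$, let $K$ be a class of $B\setminus O$ under agreement on $U^O$, and let $w\in\EEE_{|O|}$. The image contains the vector that equals $(\ell_Ow)|_j$ for $j\in K$ and is zero elsewhere. Summing over the classes for $O=\emptyset$, it also contains $(e|_j)_{j\in B}$ for all $e\in\EEE_0$. Lemma~\ref{lem:code}(1) gives the following rule.
\begin{quote}
$(*)$ Let $|O|<s$ and $j\notin B\cup O$. If $a_j$ differs on $U^O$ from all labels at positions in $B\setminus O$, then $\rk(B\cup\{j\})\ge\rk(B)+t_{|O|}$.
\end{quote}
Applying it with $O=B$ shows that one position has rank at least $t_0$, and any $s$ positions have rank at least $\delta_0$.

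\smallskip\noindent\textbf{Certificates.}
Say that $j$ \emph{points to} $l\ne j$ if $i_l\in\cl^+(a_j)$. To every configuration we will assign sets $B_0\subseteq B\subseteq[r]$ and $\Gamma\subseteq[r]\setminus B$ such that every position of $\Gamma$ is pointed to from $B_0$, and
\begin{equation}\label{eq:cert}
 \beta|\Gamma|+\rk(B)-\lambda|B_0|\ge\sigma .
\end{equation}
Call the left side the \emph{score}. The \emph{type} of the configuration consists of $B_0$, $B$, $\Gamma$ and, in Case~5 below, the set $A$ and the cells defined there. We will ensure that the type, the indices, and the labels at $B_0$ determine the random variables $y_j(a_j)$ for all $j\in B$. This is trivial if $B_0=B$, which is our choice unless stated otherwise.

These certificates prove the lemma. For a fixed type, the indices and the labels at $B_0$ can be chosen in at most
\[
 M^{|B_0|}\,(rq^{C'})^{|\Gamma|}\,q^{\beta(r-|B_0|-|\Gamma|)}
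\]
ways. The test picks the given indices with probability $q^{-\beta r}$, and then accepts at all of $B$ with probability $q^{-\rk(B)}$. By~\eqref{eq:cert}, each type contributes at most $r^{r}q^{C'r-\sigma}$ to the probability that $\LLL$ passes. The number of types depends only on $r$.

\smallskip
To construct the certificate, let $A$ and $J$ be as in Lemma~\ref{lem:kernel}. We use the first case that applies.

\smallskip\noindent\textbf{Case 1: $|A|=d<s$.}
Take $B=J$ and $\Gamma=A$. The labels at $J$ differ pairwise on $U^A$, so $\rk(J)\ge\delta_0-\delta_d+(r-d)t_d$ by Lemma~\ref{lem:code}(2). The score is at least $\sigma$ by Lemma~\ref{lem:num}(2).

\smallskip\noindent\textbf{Case 2: $s=1$.}
Here $A\ne\emptyset$, so some $j$ points to some $l$. With $B=\{j\}$ and $\Gamma=\{l\}$, the score is at least $\beta+t_0-\lambda=\sigma$.

\smallskip\noindent\textbf{Case 3: some set of at most $s$ positions points to $s+1$ positions outside it.}
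Let $\Gamma$ consist of these $s+1$ positions. If $r\ge2s+1$, extend the set to a set $B$ of $s$ positions outside $\Gamma$. The score is at least
\begin{equation}\label{eq:extra}
 (s+1)\beta+\delta_0-s\lambda\ge\sigma,
\end{equation}
because $(s-1)\lambda\le\beta$. Otherwise $r\ge3s-2$ forces $(r,s)=(4,2)$, and the set is a single position. Take it as $B$. Lemma~\ref{lem:num}(4) gives $t_1=\lambda+\beta/2\le\beta$, so the score is at least $3\beta+t_0-\lambda\ge\sigma$.

\smallskip\noindent\textbf{Case 4: $|A|>s$.}
Every $j\in J$ has $|N_j\cap A|\le1$, since otherwise $j$ and at most $s-1$ further members of $J$ would give Case~3. Choose a set $\Gamma$ of $s+1$ positions of $A$. For each $l\in\Gamma$ choose $j\in J$ with $l\in N_j$, and let $B$ consist of these $s+1$ distinct positions. The first $s$ have rank at least $\delta_0$. By $(*)$ with $O=N_j\cap A$, the last one adds at least $t_1\ge\lambda$. So the score is again at least the left side of~\eqref{eq:extra}.

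\smallskip\noindent\textbf{Case 5: $|A|=s$.}
Take $\Gamma=A$, and note that $|J|=r-s\ge s$. For $l\in A$, let the cells of color $l$ be the classes of $J$ under agreement on $U^{A\setminus\{l\}}$. By Lemma~\ref{lem:kernel}, if $j$ shares its cell of color $l$ with another position, then $l\in N_j$.

We first show that a position $j\in B$ may be left out of $B_0$ if each of its $s$ cells contains a member of $B_0$. Such a position has $A\subseteq N_j$. As Case~3 does not apply, it points to no position of $J$. Consider two configurations with the same type, the same indices, and the same labels at $B_0$. For each $l\in A$, their labels at $j$ agree on $U^{A\setminus\{l\}}$. By Lemma~\ref{lem:closure}(2), with $Q$ the indices at $J\setminus\{j\}$, they agree on $U_{i_j}\cap U_{i_l}$. Every $O$ with $|O|<s$ misses some $l\in A$. So the two labels agree on every set $U^O$ that enters $y_j$, as required.

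\emph{Suppose that $J$ cannot be matched to distinct cells.} By Hall's theorem there is a minimal set $B\subseteq J$ that meets fewer than $|B|$ cells. By minimality, $B$ meets exactly $|B|-1$ cells, each of them contains at least two members of $B$, and $B$ minus one position can be matched. As one position already meets $s$ cells, $|B|-1\ge s$. Lemma~\ref{lem:code}(3) gives
\[
 \rk(B)\ge\delta_0+(|B|-1-s)\lambda .
\]
Order $B$, and let $B_0$ consist of the positions that come first in some cell. The first position of $B$ accounts for $s$ cells, so $|B_0|\le|B|-s$. That position also points to all of $A$. The score is at least $s\beta+\delta_0-\lambda=\sigma$.

\emph{Suppose that $J$ can be matched to distinct cells.} Take $B=J$. Lemma~\ref{lem:code}(3) gives $\rk(J)\ge\delta_0+(r-2s)t_{s-1}$. With $B_0=J$, the score is therefore at least
\begin{equation}\label{eq:last}
 \sigma-(s-1)\lambda+\frac{r-2s}{r-s}\,\beta .
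\end{equation}
For $s\ge3$ this is at least $\sigma$ by Lemma~\ref{lem:num}(4).

Let $s=2$. If some $j\in J$ shares both of its cells with other positions, take $B_0=J\setminus\{j\}$. Those other positions point to $A$, and~\eqref{eq:last} improves by $\lambda$, which suffices. Otherwise every $j\in J$ has a position $o_j\in A$ such that $a_j$ differs on $U^{\{o_j\}}$ from all other labels at $J$. Add the positions $j_1,j_2,\dots$ of $J$ one by one. The first contributes $t_0$ to the rank. For the second, the argument for $(*)$ applies with both $O=\{j_1\}$ and $O=\{o_{j_2}\}$, so it contributes $t_0$ by Lemma~\ref{lem:code}(4). Each later position contributes at least $t_1$ by $(*)$. Hence
\[
 \rk(J)\ge2t_0+(r-4)t_1=\delta_0+(r-4)t_1+c_1 .
\]
So~\eqref{eq:last} improves by $c_1$, which suffices by Lemma~\ref{lem:num}(4).
\end{proof}

\end{document}
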